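# The q-Last-Step Minimax Algorithm: Lookahead 1, ln T, or Almost T

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-Last-step Minimax Algorithm always plays the minimax move of a game with $q$ trials left. Takimoto and Warmuth analyzed $q=1$. They asked for which problems the algorithm is close to minimax, and how large $q$ must be. We settle both questions, at the level of rates, for log loss and every compact model of positive distributions on a finite alphabet. The lookahead needed for regret $O(\ln T)$ is either $1$, or $(1+o(1))(\ln T)/C$ for an explicit Chernoff information $C$, or almost $T$. The stability of the maximum likelihood estimate decides the case. For analytic models we determine the regret as a function of both $q$ and $T$. We also give a bound for general convex games, and we find the regret up to an additive constant for the one-dimensional exponential families of the original paper.

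## 1 Introduction

In on-line density estimation a learner announces a distribution, an adversary picks an instance, and the learner pays the negative log-likelihood of that instance. After $T$ trials its total loss is compared with that of the best member of a model $\mathcal H$. The difference is the *regret*. The smallest regret that can be guaranteed, $V_T$, is attained by searching the game tree down to trial $T$.

Following an idea of Forster [5], Takimoto and Warmuth [13] cut this search off after one move. They proved that the resulting Last-step Minimax Algorithm has logarithmic regret for many one-dimensional exponential families. Their third open problem asks when it is close to minimax. Their fourth asks how the regret changes if the search has depth $q$, and what depth is needed to match the minimax algorithm.

Let $R_T(q)$ be the worst-case regret at depth $q$. Our main results concern an arbitrary compact model of positive distributions on a finite alphabet, with no convexity or smoothness assumption. The learner may predict any distribution. Here $V_T=O(\ln T)$, and we show that every model is of one of three types (Theorem 3).

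| Type | The maximum likelihood estimate, as a function of the empirical distribution | Lookahead needed for regret $O(\ln T)$ |
|---|---|---|
| I | is Lipschitz | $1$ |
| II | is Lipschitz except for jumps, whose sizes are bounded below | $(1+o(1))(\ln T)/C$ |
| III | is neither | $T/\ln T$ suffices, $T^{1-\varepsilon}$ does not |

The constant $C$ is the least Chernoff information between two distributions that can tie for the maximum likelihood. Thus a lookahead such as $\sqrt T$ achieves logarithmic regret only if a logarithmic lookahead already does.

For infinite models defined by polynomial or analytic conditions we obtain the whole trade-off (Theorem 4). There is a rational $\beta\in[0,1]$ such that

$$R_T(q)\asymp \ln T+\min\Big\{\Big(\frac T{\sqrt q}\Big)^{\beta},\frac Tq\Big\}+Te^{-(C+o(1))q}\qquad(1\le q\le T). \tag{1}$$

The last term is present only if $\beta<1$ and ties exist. For example, a mixture of two product distributions can have $\beta=1$. Every fixed lookahead then has linear regret, and logarithmic regret requires lookahead of order $T/\ln T$.

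Two further results cover the original setting, in which the learner must predict inside the model. In general convex games, $R_T(q)\le V_{q-1}+TV_q/q$ (Theorem 1). For smooth one-dimensional exponential families, $R_T(q)=V_q+M\ln(T/q)+O(1)$, where $M$ is the constant of [13] (Theorem 2).

### Open Problems

Our classification assumes a finite alphabet and probabilities bounded away from zero. It leaves the following questions.

1. Do the same three types describe algebraic models that reach the boundary of the simplex?
2. Is there a similar classification for other mixable losses?
3. Does Theorem 2 extend to exponential families of higher dimension?

### Earlier Regret Bounds

For log loss with unrestricted predictions, the minimax algorithm is Shtarkov's normalized maximum likelihood [12]. The case $q=1$ is known as sequential normalized maximum likelihood [11]. Kotłowski and Grünwald [8] showed that, under boundedness conditions, it is within a constant of minimax for exponential families. Hedayati and Bartlett [7] related its exact optimality to exchangeability, and Bartlett et al. [1] listed the one-dimensional exponential families with that property. These results describe cases in which lookahead is not needed. We know of no earlier determination of how much is needed in the other cases.

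Luo and Schapire [10] observed that the last-step heuristic can fail for linear losses, and they averaged minimax predictions over a prior on the horizon. We use their subadditivity lemma. Non-unique risk minimizers are a known cause of slow rates in batch learning [9]. The deletion arguments in Theorem 1 and Lemma 2 are in the spirit of leave-one-out bounds such as those of [6].

## 2 On-line Density Estimation

A game consists of an instance space $\mathcal X_0$, a convex set $\Theta$ of predictions, a model $\mathcal H\subseteq\Theta$, and a loss $L(x,\theta)$ that is convex in $\theta$. For a multiset $S$ of instances put

$$W_0(S)=-\inf_{\theta\in\mathcal H}\sum_{x\in S}L(x,\theta),\qquad W_k(S)=\inf_{\theta\in\Theta}\sup_{x\in\mathcal X_0}\big(L(x,\theta)+W_{k-1}(S+x)\big). \tag{2}$$

Let $S_t$ be the multiset of the first $t$ instances. The regret is $\sum_{t=1}^T L(x_t,\theta_t)+W_0(S_T)$, and the minimax regret is $V_T=W_T(\emptyset)$. Define

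$$\delta_q(S)=W_q(S)-W_{q-1}(S).$$

We assume that the values in (2) are finite, that the infima over $\Theta$ are attained, and that $\delta_1\ge0$. These conditions hold in Sections 3.2 and 3.3.

The recursion (2) is monotone and commutes with the addition of constants. Hence

$$\inf_{y\in\mathcal X_0^{q-1}}\delta_1(S+y)\le\delta_q(S)\le\sup_{y\in\mathcal X_0^{q-1}}\delta_1(S+y). \tag{3}$$

In particular $\delta_q\ge0$. Since $W_0(S+y)\le W_0(S)+W_0(y)$, we also have, as in [10],

$$0\le W_k(S)-W_0(S)\le V_k. \tag{4}$$

## 3 The q-Last-step Minimax Algorithm

In trial $t$ the algorithm predicts a minimizer $\theta_t$ in the definition of $W_q(S_{t-1})$.

### 3.1 Analysis of the regret

By definition, $L(x_t,\theta_t)\le W_q(S_{t-1})-W_{q-1}(S_t)$. Summing over $t$ gives

$$\text{regret}\le V_{q-1}+\sum_{t=0}^{T-1}\delta_q(S_t)-\big(W_{q-1}(S_T)-W_0(S_T)\big). \tag{5}$$

Equality holds if every $x_t$ attains the supremum in (2).

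**Theorem 1.** *In every game, $\delta_q(S)\le V_q/q$ for all $S$. Consequently $R_T(q)\le V_{q-1}+TV_q/q$.*

*Proof.* The value $W_k(S)$ is the least $c$ such that some $k$-trial strategy has total loss at most $c-W_0(S+y)$ on every $y\in\mathcal X_0^k$. Let $\mathcal A$ be an optimal strategy for $W_{q-1}(S)$, and let $\mathcal B$ be one for $W_q(\emptyset)$.

For each $i\le q$, define a $q$-trial strategy as follows. In trial $i$ it uses the prediction of $\mathcal B$ on $y_1,\dots,y_{i-1}$. In all other trials it follows $\mathcal A$, which is never shown $y_i$. Now predict with the average of these $q$ strategies. By convexity the total loss is at most

$$\frac1q\sum_{i=1}^q\big(W_{q-1}(S)-W_0(S+y-y_i)\big)+\frac1q\big(V_q-W_0(y)\big).$$

The $q$ multisets $S+y-y_i$, together with $y$, make up $q$ copies of $S+y$. So $\sum_iW_0(S+y-y_i)+W_0(y)\ge qW_0(S+y)$. The total loss is therefore at most $W_{q-1}(S)+V_q/q-W_0(S+y)$, which proves the first claim. The second follows from (4) and (5). ∎

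### 3.2 For one-dimensional exponential families

Here $\mathcal H=\Theta$ is the natural parameter space, $L(x,\theta)=G(\theta)-\theta x$ with $G$ the cumulant function, and $\mathcal X_0=[A,B]$. We assume that $[A,B]$ lies in the interior of the range of the mean. The dual $F$ of $G$ is then smooth on $[A,B]$. Put

$$m(\mu)=\tfrac12F''(\mu)(\mu-A)(B-\mu),\qquad M=\max_{A\le\mu\le B}m(\mu).$$

**Theorem 2.** *Uniformly in $1\le q\le T$, we have $R_T(q)=V_q+M\ln(T/q)+O(1)$.*

*Proof.* If $S$ has size $t\ge1$ and sum $s$, then $W_0(S)=tF(s/t)$. We claim that every $W_k$ is, for fixed $t$, a convex function of $s$ with slopes in $[F'(A),F'(B)]$.

Suppose this holds for $k-1$. Then the supremum in (2) is attained at $A$ or at $B$. The two resulting strictly convex functions of $\theta$ are equal at

$$\theta^*=\frac{W_{k-1}(S+B)-W_{k-1}(S+A)}{B-A}.$$

Their derivatives there are $G'(\theta^*)-A\ge0$ and $G'(\theta^*)-B\le0$. So $\theta^*$ is the unique minimizer, and both endpoints attain the supremum. Moreover,

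$$W_k(S)=\max_{0\le\xi\le1}\big[(1-\xi)W_{k-1}(S+A)+\xi W_{k-1}(S+B)-F((1-\xi)A+\xi B)\big]. \tag{6}$$

Indeed, each bracket is the minimum of an average of the two functions, and it equals $W_k(S)$ when $(1-\xi)A+\xi B=G'(\theta^*)$. Formula (6) completes the induction. With the convexity of $F$, it also gives $\delta_1\ge0$.

Let $S$ have size $t\ge1$ and mean $\mu$. As in [13], Taylor's formula gives

$$W_0(S+x)=(t+1)F(\mu)+F'(\mu)(x-\mu)+\frac{F''(\mu)(x-\mu)^2}{2(t+1)}+O(t^{-2}).$$

For $k=1$ it follows that $\theta^*=F'(\mu)+O(1/t)$, so $G(\theta^*)-\theta^*\mu+F(\mu)=O(t^{-2})$. Averaging over $x\in\{A,B\}$ with mean $\mu$ yields $\delta_1(S)=m(\mu)/(t+1)+O(t^{-2})$. Adding $q-1$ instances moves the mean by $O(q/(t+q))$, so (3) gives

$$\delta_q(S)=\frac{m(\mu)}{t+q}+O\Big(\frac q{(t+q)^2}\Big). \tag{7}$$

The error terms in (7) sum to $O(1)$ over $t$. Also $V_q-V_{q-1}=O(1)$ by (3), and $W_{q-1}(S_T)-W_0(S_T)=O(q/T)$ by (7). The upper bound now follows from (5).

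For the lower bound, take a sequence in $\{A,B\}$ whose mean after $t$ trials is within $O(1/t)$ of a maximizer of $m$. On this sequence (5) is an equality, and $m(\mu)=M-O(1/t)$ in (7). ∎

For the unit-variance Gaussian on $[-1,1]$ we have $M=\frac12$ and $V_T=\frac12(\ln T-\ln\ln T)+O(1)$ by [14]. Thus

$$R_T(q)-V_T=\frac12\ln\frac{\ln T}{\ln q}+O(1)\qquad(2\le q\le T).$$

The algorithm is within an additive constant of minimax exactly when $q=T^{\Omega(1)}$.

### 3.3 For finite alphabets

From now on $\mathcal X_0=\{1,\dots,K\}$ with $K\ge2$, the set $\Theta$ consists of all positive distributions, and $L(x,p)=-\ln p(x)$. The model $\mathcal H\subset\Theta$ is nonempty and compact, so all its probabilities are at least some $b>0$.

We identify multisets with count vectors. We write $e_x$ for the unit vectors, $|\cdot|$ for the 1-norm and $\|\cdot\|$ for the maximum norm. For any nonnegative real vector $S$, let

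$$\Phi(S)=\max_{p\in\mathcal H}\langle S,\ln p\rangle .$$

Let $\mathrm{ML}(S)$ be the set of maximizers, and fix one of them, $p_S$. The map $\mathrm{ML}$ has a closed graph.

By induction in (2), $W_k=\ln Z_k$, where

$$Z_k(S)=\sum_{|n|=k}\binom kn e^{\Phi(S+n)}.$$

The sum runs over count vectors and $\binom kn$ is the multinomial coefficient. Clearly $Z_1\ge Z_0$. Each term of $Z_k(0)$ is at most $1$, so $V_k\le(K-1)\ln(k+1)$.

The algorithm gives symbol $x$ probability $Z_{q-1}(S+e_x)/Z_q(S)$, and every symbol attains the supremum in (2). By (4) and (5),

$$\sum_{t=0}^{T-1}\delta_q(S_t)\le\text{regret}\le(K-1)\ln q+\sum_{t=0}^{T-1}\delta_q(S_t). \tag{8}$$

Let $\nu_{k,S}$ be the distribution $\nu_{k,S}(n)=\binom kn e^{\Phi(S+n)}/Z_k(S)$. Since $Z_q(S)=\sum_n\binom{q-1}nZ_1(S+n)$, Jensen's inequality gives

$$\delta_q(S)\ge\sum_n\nu_{q-1,S}(n)\,\delta_1(S+n). \tag{9}$$

We measure distance in $\mathcal H$ by $d(p,p')=\|\ln p-\ln p'\|\le\ln(1/b)$, and we write $D$ for relative entropy. The mean value theorem and Pinsker's inequality give

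$$b\,d(p,p')\le\|p-p'\|\le d(p,p'),\qquad|p-p'|\le2d(p,p'),\qquad D(p\|p')\ge b^2d(p,p')^2. \tag{10}$$

We also use the standard estimate [2, Chapter 11]

$$(k+1)^{-K}e^{-kD(n/k\|p)}\le\binom kn\prod_xp(x)^{n_x}\le e^{-kD(n/k\|p)}. \tag{11}$$

The Chernoff information is $\mathrm{Ch}(p,p')=\min_Q\max\{D(Q\|p),D(Q\|p')\}$. It is continuous on $\mathcal H\times\mathcal H$ and positive off the diagonal.

## 4 Density Estimation with a General Model

Below, $P$ and $P'$ range over all distributions on the alphabet, including those with zeros. A *tie* is a pair $p\ne p'$ contained in some $\mathrm{ML}(P)$. If ties exist, $C$ denotes the infimum of $\mathrm{Ch}(p,p')$ over them. For $r>0$ define

$$\gamma(r)=\min\{|P-P'|:\ p\in\mathrm{ML}(P),\ p'\in\mathrm{ML}(P'),\ d(p,p')=r\},$$

with $\min\emptyset=\infty$. This is the smallest change in the data that can move the estimate by exactly $r$.

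We often use the fact that extra data distributed according to an estimate hold that estimate in place.

**Lemma 1.** *Let $p\in\mathrm{ML}(U)$ and $\lambda>0$, and let $S=U+\lambda p+\zeta$ be nonnegative. Then every member of $\mathrm{ML}(S)$ is within distance $|\zeta|/(\lambda b^2)$ of $p$, and*

$$\Phi(S)\le\langle S,\ln p\rangle+\frac{|\zeta|^2}{4\lambda b^2}.$$

*Proof.* If $p'\in\mathcal H$ and $r=d(p,p')$, then $\langle S,\ln p'-\ln p\rangle\le-\lambda D(p\|p')+|\zeta|r\le|\zeta|r-\lambda b^2r^2$. Both claims follow. ∎

### 4.1 Upper bounds

The next lemma turns any auxiliary prediction rule into a bound on $\delta_q$.

**Lemma 2.** *Assign a distribution $\pi(\cdot|m)$ to each count vector $m$ of size $q-1$. Then*

$$e^{-\delta_q(S)}\ge\mathbb E_{n\sim\nu_{q,S}}\sum_{x:\,n_x>0}\frac{n_x}q\,\frac{\pi(x|n-e_x)}{p_{S+n}(x)}.$$

*Proof.* Write $Z_{q-1}(S)=\sum_m\sum_x\binom{q-1}me^{\Phi(S+m)}\pi(x|m)$ and substitute $n=m+e_x$. We have $\binom{q-1}m=\binom qn n_x/q$ and $\Phi(S+m)\ge\Phi(S+n)-\ln p_{S+n}(x)$. Divide by $Z_q(S)$. ∎

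First take Laplace's rule $\pi(x|m)=(m_x+1)/(q+K-1)$. Put

$$\chi(n)^2=\sum_x\frac{(n_x/q-p_{S+n}(x))^2}{p_{S+n}(x)}.$$

Lemma 2 then reads $e^{-\delta_q(S)}\ge\frac q{q+K-1}(1+\mathbb E\chi^2)$. Since $\delta_q\ge0$, we obtain, for every model and every $S$,

$$\delta_q(S)\le\ln\Big(1+\frac{K-1}q\Big),\qquad\mathbb E_{n\sim\nu_{q,S}}\,\chi(n)^2\le\frac{K-1}q. \tag{12}$$

Our second rule is a local average of maximum likelihood estimates.

**Lemma 3.** *Let $0\le\beta<1$ and $\kappa,r_0>0$, and suppose that $r\le\kappa\gamma(r)^{1-\beta}$ for $0<r<r_0$. Then, for each fixed $C'<C$, uniformly in $q$ and in $S$ of size $t\ge1$,*

$$\delta_q(S)=O\big(q^{-\beta/2}t^{\beta-1}+e^{-C'q}\big).$$

*If there are no ties, the second term is absent.*

*Proof.* Let $\Lambda$ be a large constant, chosen below. For $t\le\Lambda q$ the claim follows from (12), so assume $t>\Lambda q$. Put $w=\lceil\sqrt q\,\rceil$. For any count vector $m$, let $\pi(\cdot|m)$ be the average of $p_{S+m+z}$ over $z\in\{1,\dots,w\}^K$. Let

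$$\omega(n)=\max_{z\in\{0,\dots,w\}^K}d(p_{S+n+z},p_{S+n}).$$

Fix $n$ of size $q$ and write $p=p_{S+n}$. Then $|\pi(x|n)-p(x)|\le\omega(n)$. The boxes that define $\pi(\cdot|n)$ and $\pi(\cdot|n-e_x)$ differ only in two faces, so $|\pi(x|n-e_x)-\pi(x|n)|\le2\omega(n)/w$. Furthermore,

$$\sum_x\frac{n_x}q\frac{\pi(x|n)}{p(x)}=1+\sum_x\frac{(n_x/q-p(x))(\pi(x|n)-p(x))}{p(x)}.$$

Lemma 2 and the Cauchy–Schwarz inequality now give

$$1-e^{-\delta_q(S)}\le\mathbb E_{n\sim\nu_{q,S}}\Big[\omega(n)\Big(\sqrt{K/b}\;\chi(n)+\frac2{bw}\Big)\Big]. \tag{13}$$

The left side is at least $\delta_q(S)/K$, because $e^{\delta_q(S)}\le K$.

The normalizations of $S+n$ and $S+n+z$ are at most $2Kw/t$ apart. So either $\omega(n)\le\kappa(2Kw/t)^{1-\beta}$ or $\omega(n)\ge r_0$. By (12), vectors $n$ of the first kind contribute $O((w/t)^{1-\beta}/w)$ to (13). This is the first term of the claim. Since $\omega$ and $\chi$ are bounded, it remains to bound the probability of the second kind.

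For such an $n$, choose $p'=p_{S+n+z}$ with $d(p,p')\ge r_0$. Then $p$ and $p'$ are estimates for two distributions at most $2K/\Lambda$ apart. As $\Lambda\to\infty$, every limit point of such pairs is a tie. So if there are no ties and $\Lambda$ is large, no such $n$ exists. Otherwise fix $C''\in(C',C)$ and take $\Lambda$ so large that $\mathrm{Ch}(p,p')\ge C''$ for all such pairs.

The optimality of $p'$ at $S+n+z$ gives $\langle S+n,\ln p'\rangle\ge\Phi(S+n)-Kw\ln(1/b)$. Using $Z_q(S)\ge e^{\Phi(S)}$ and (11), we get

$$\nu_{q,S}(n)\le b^{-Kw}\binom qn\min\Big\{\prod_xp(x)^{n_x},\prod_xp'(x)^{n_x}\Big\}\le b^{-Kw}e^{-C''q}.$$

There are at most $(q+1)^K$ vectors $n$, so their total probability is $O(e^{-C'q})$. ∎

### 4.2 Lower bounds

The lower bounds rest on the fact that the one-step algorithm pays for every movement of the estimate.

**Lemma 4.** *For every count vector $S$ and symbol $x$,*

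$$\delta_1(S)+\delta_1(S+e_x)\ge\frac{b^2}K\,d(p_S,p_{S+e_x}).$$

*Proof.* Put $h(S,x)=\Phi(S+e_x)-\Phi(S)-\ln p_S(x)\ge0$. By Jensen's inequality,

$$\delta_1(S)=\ln\sum_yp_S(y)e^{h(S,y)}\ge b\max_yh(S,y).$$

Let $p=p_S$ and $p'=p_{S+e_x}$. For every symbol $y$,

$$h(S,x)+h(S+e_x,y)=\Phi(S+e_x+e_y)-\Phi(S)-\ln p(x)-\ln p'(y)\ge\ln p(y)-\ln p'(y).$$

Choose $y$ to maximize $p(y)-p'(y)$. The right side is then at least $p(y)-p'(y)\ge\|p-p'\|/K\ge b\,d(p,p')/K$. ∎

Every distribution $P$ has a *tracking sequence*, whose count vectors $U_t$ satisfy $|U_t|=t$ and $|U_t-tP|\le2K$. To build it, always append a symbol that maximizes $(t+1)P(x)-U_{t,x}$. This keeps every coordinate of $U_t-tP$ below $1$. Our adversaries play a prefix with some count vector $z$, followed by a tracking sequence.

**Lemma 5.** *If $p,p'$ is a tie and $C'>\mathrm{Ch}(p,p')$, then there are $c,c'>0$ such that $R_T(q)\ge c(T-c')e^{-C'q}$ for all $q$ and $T$.*

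*Proof.* Let $p,p'\in\mathrm{ML}(P)$, and let $U_t$ track $P$. Put $k=q-1$, $r=d(p,p')$ and $\lambda=\max\{4K/b,\,12K/(b^2r)\}$. Let $Q$ attain the minimum in $\mathrm{Ch}(p,p')$.

Consider the polygonal line through

$$(k+\lambda)p,\quad kQ+\lambda p,\quad kQ+\lambda p',\quad(k+\lambda)p'.$$

By rounding, there is a self-avoiding lattice path $m_0,\dots,m_N$ with steps $\pm e_x$ that follows this line from end to end within distance $2K$. By Lemma 1, for every $t$, the estimate at $U_t+m_0$ is within $r/3$ of $p$, and the estimate at $U_t+m_N$ is within $r/3$ of $p'$. Lemma 4 gives

$$\sum_i\delta_1(U_t+m_i)\ge\frac{b^2r}{6K}. \tag{14}$$

Each point of the line has the form $kQ'+\lambda Q''$, with $Q'\in[p,Q]\cup[Q,p']$ and $Q''\in[p,p']$. We can therefore write $m_i=n_i+z_i$, where $n_i$ is a count vector of size $k$ within $2K$ of $kQ'$. Then $z_i$ is within $4K$ of $\lambda Q''$. So it lies in the fixed finite set $\mathcal Z$ of count vectors of size at most $\lambda+4K$.

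Suppose that $Q'\in[p,Q]$, the other case being symmetric. By convexity $D(Q'\|p)\le\mathrm{Ch}(p,p')$. For $S=U_t+z_i$ we have $\Phi(S)-\langle S,\ln p\rangle\le|S-tP|\ln(1/b)=O(1)$. Also $Z_k(S)\le q^{K-1}e^{\Phi(S)}$ by (4). Thus (11) and the uniform continuity of $D(\cdot\|p)$ give $\nu_{k,S}(n_i)=\Omega(e^{-C'q})$, uniformly in $t$ and $i$.

With (9) and (14), this yields $\sum_{z\in\mathcal Z}\delta_q(U_t+z)=\Omega(e^{-C'q})$. Sum over $0\le t<T-\lambda-4K$, choose the best prefix $z$, and apply (8). ∎

The next lemma treats estimates that are too close for $q$ observations to tell apart.

**Lemma 6.** *There are constants $c_1,c_2,c_3>0$, depending only on $K$ and $b$, with the following property. Let $p\in\mathrm{ML}(P)$, $p'\in\mathrm{ML}(P')$ and $r=d(p,p')>0$, and let $U_t$ track $P$. Let $w$ be an integer with $\sqrt q\le w\le c_1/r$. Then there is a nonempty set $\mathcal Z$ of count vectors, each of size at most $c_2w^2$, such that for every $t$ with $t|P-P'|\le w$,*

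$$\frac1{\#\mathcal Z}\sum_{z\in\mathcal Z}\delta_q(U_t+z)\ge c_3\frac rw.$$

*Proof.* Put $k=q-1$ and $\lambda=\Lambda w^2$, where the constant $\Lambda\ge8K/b$ is chosen in Step 2. Let $c_1=1/(2\Lambda+2)$ and

$$a=tP+(\lambda+k)p,\qquad a'=tP'+(\lambda+k)p'.$$

Then $p\in\mathrm{ML}(a)$ and $p'\in\mathrm{ML}(a')$ by Lemma 1, and $|a-a'|\le2w$ by (10). Define the boxes

$$\mathcal B=\{m\in\mathbb Z^K:\|m-a\|\le4Kw\},\qquad\mathcal Z=\{z\in\mathbb Z^K:\|z-\lambda p\|\le8Kw\}.$$

Both consist of nonnegative vectors. The set $\mathcal Z$ does not depend on $t$, and its members have size $O(w^2)$.

*Step 1: the average of $\delta_1$ over $\mathcal B$ is $\Omega(r/w)$.* Fix $m'\in\mathcal B$. One of $p,p'$ is at distance at least $r/2$ from $p_{m'}$. Call it $p^*$, and let $a^*$ be the corresponding point $a$ or $a'$. Put $v=\ln p^*-\ln p_{m'}$, and choose a symbol $x$ and a sign $s$ with $sv_x=\|v\|$.

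At least $(2w)^K$ lattice points $m$ satisfy $\|m-a^*-2Kws\,e_x\|\le w$. They all lie in $\mathcal B$, and they form a constant fraction of it. The optimality of $p_m$ at $m$ and of $p^*$ at $a^*$ gives $\langle m-a^*,\ln p_m-\ln p^*\rangle\ge0$. Hence, for these $m$,

$$3Kw\,d(p_m,p_{m'})\ge\langle m-a^*,\ln p_m-\ln p_{m'}\rangle\ge\langle m-a^*,v\rangle\ge Kw\|v\|.$$

So $d(p_m,p_{m'})\ge r/6$. It follows that $\mathbb E\,d(p_m,p_{m'})=\Omega(r)$ when $m$ and $m'$ are independent and uniform in $\mathcal B$.

Now move from $m$ to $m'$ one coordinate at a time. The move in coordinate $x$ runs along a uniformly distributed line of $\mathcal B$ parallel to $e_x$. By Lemma 4, the estimate moves by at most $2K/b^2$ times the sum of $\delta_1$ over this line. Each line has at most $9Kw$ points. Therefore $\mathbb E\,d(p_m,p_{m'})$ is at most $O(w)$ times the average of $\delta_1$ over $\mathcal B$, which proves Step 1.

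*Step 2: passing to depth $q$.* Let $n$ be the count vector of $k$ independent draws from $p$, and let $S=U_t+z$ with $z\in\mathcal Z$. Then $S+n=a+\zeta$, where $|\zeta|\le9K^2w+|n-kp|$. By Hoeffding's inequality, $|\zeta|/w$ has sub-Gaussian tails with constants depending only on $K$. So for a large enough $\Lambda$, Lemma 1 gives

$$Z_k(S)=\mathbb E\,e^{\Phi(S+n)-\langle n,\ln p\rangle}\le e^{\langle S,\ln p\rangle}\,\mathbb E\exp\frac{|\zeta|^2}{4\Lambda b^2w^2}\le2e^{\langle S,\ln p\rangle}.$$

Thus $\nu_{k,S}$ is pointwise at least half the law of $n$. By (9), $\delta_q(S)\ge\frac12\mathbb E\,\delta_1(S+n)$.

By Chebyshev's inequality, $\|n-kp\|\le2w$ with probability at least $3/4$. For such $n$, the box $U_t+n+\mathcal Z$ contains $\mathcal B$. Since $\#\mathcal Z=O(\#\mathcal B)$ and $\delta_1\ge0$, averaging over $z$ and using Step 1 completes the proof. ∎

### 4.3 The three types

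A model is of *type III* if $\liminf_{r\to0}\gamma(r)/r=0$. Otherwise it is of *type I* if it has no ties, and of *type II* if it has some. In type II the distances of ties are bounded below, so $0<C<\infty$.

**Theorem 3.** *Let $\mathcal H$ be any compact model of positive distributions, and let $0<\varepsilon<1$. The following bounds are uniform over the stated ranges of $q$.*

1. *In type I, $R_T(q)=O(\ln T)$ for $1\le q\le T$.*
2. *In type II, $R_T(q)=O(\ln T)$ for $(1+\varepsilon)(\ln T)/C\le q\le T$, while $R_T(q)\ge T^{\varepsilon-o(1)}$ for $q\le(1-\varepsilon)(\ln T)/C$.*
3. *In type III, $R_T(q)=O(\ln T)$ for $T/\ln T\le q\le T$, while*
$$\limsup_{T\to\infty}\ \min_{q\le T^{1-\varepsilon}}\frac{R_T(q)}{\ln T}=\infty.$$

*Proof.* The upper bounds for types I and II follow from (8) and Lemma 3 with $\beta=0$, taking $C'=C/(1+\varepsilon)$ in type II. The lower bound for type II is Lemma 5 with $C'$ decreasing to $C$. The upper bound for type III follows from (8) and (12). For the remaining lower bound we distinguish two cases.

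*Case 1: there are ties at arbitrarily small distances $r$.* For such a tie, put $w=\lfloor c_1/r\rfloor$ and $T=\lfloor w^{2/(1-\varepsilon)}\rfloor$. Lemma 6 applies with $P=P'$ to every $q\le T^{1-\varepsilon}$. By (8),

$$R_T(q)\ge c_3(T-c_2w^2)\,r/w=\Omega(T^\varepsilon).$$

Letting $r\to0$ proves the claim.

*Case 2: no tie has distance below some $r_0>0$.* Fix $0<\sigma<1$. Since the model is of type III, there are $p\in\mathrm{ML}(P)$ and $p'\in\mathrm{ML}(P')$ with $|P-P'|\le\sigma r$, where $r=d(p,p')>0$ is as small as we wish. Put

$$Q=(1-\sigma)P+\sigma p,\qquad Q'=(1-\sigma)P'+\sigma p'.$$

Then $p\in\mathrm{ML}(Q)$, $p'\in\mathrm{ML}(Q')$ and $|Q-Q'|\le3\sigma r$.

By Lemma 1, all estimates along the segment $[Q,Q']$ are within $3r/b^2$ of $p$. Take $r$ so small that $6r/b^2<r_0$ and $6r\le b$. The estimate is then unique along the segment, and hence continuous. Since $Q(x)\ge\sigma b$, every point of the segment lies coordinatewise between $Q/2$ and $2Q$.

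Given $0<\rho\le r$, walk along the segment from $Q$. Make a mark at the start, and another each time the estimate reaches distance $\rho$ from its value at the previous mark. This cuts out at least $\lfloor r/\rho\rfloor$ pieces. So the segment contains two distributions at most $6\sigma\rho$ apart whose estimates are at distance exactly $\rho$.

Apply Lemma 6 to such pairs with $w_j=J^j$ and $\rho_j=c_1/w_j$, where the integer $J\ge2$ is chosen below. Put $\tau_j=w_j^2/(6c_1\sigma)$. For each large $j$ with $w_j\ge\sqrt q$, we obtain a tracking sequence $U^{(j)}_t$ and a prefix $z_j$ such that

$$\sum_{\tau_j/2\le t\le\tau_j}\delta_q(U^{(j)}_t+z_j)\ge\frac{\tau_j}3\cdot\frac{c_3c_1}{w_j^2}=\frac{c_3}{18\sigma}. \tag{15}$$

Note that $\tau_jQ(x)\ge bw_j^2/(6c_1)$. So for large $j$ the count vectors in (15) lie coordinatewise between $\tau_jQ/5$ and $c_4\tau_jQ$, where $c_4$ depends only on $K$ and $b$. Choose $J$ with $J^2>5c_4$. Every vector of stage $j$ then lies strictly below every vector of stage $j+1$, so one instance sequence passes through all of them.

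At least $\ln(T/q)/(2\ln J)-O(1)$ of these stages end before trial $T$. By (8),

$$R_T(q)\ge\frac{c_3}{36\,\sigma\ln J}\ln\frac Tq-O(1).$$

The last term may depend on $\sigma$, but not on $q$ or $T$. The constants $c_3$ and $J$ do not depend on $\sigma$. Since $\sigma$ is arbitrary, the claim follows. ∎

In type II the horizon need not be known. If the depth $q_t$ is nondecreasing in $t$, the telescoping in (5) gains one term $\delta_k$ for each $k<q_T$, in place of $V_{q-1}$. By (12) these terms sum to $O(\ln(q_T+1))$. Lemma 3 then shows that $q_t=\lceil(1+\varepsilon)\ln(t+1)/C\rceil$ gives regret $O(\ln T)$ for all $T$ at once. Each prediction takes only polylogarithmically many maximum likelihood computations.

## 5 Density Estimation with an Analytic Model

Now let $\mathcal H$ be infinite, compact and subanalytic. This covers compact models defined by polynomial equations and inequalities, images of closed boxes under real-analytic parameterizations, and finite unions of these.

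We use the following facts about globally subanalytic sets [3]. They include the compact subanalytic sets and are closed under first-order definitions. Every infinite one contains an arc. A function on $(0,r_0)$ with such a graph either vanishes near $0$, or equals $(c+o(1))r^a$ as $r\to0$, with $c\ne0$ and $a$ rational.

The definition of $\gamma$ uses the logarithm only on $[b,1]$, so these facts apply to $\gamma$. Since $\mathcal H$ contains an arc, taking $P=p$ and $P'=p'$ shows that $\gamma(r)\le2r$ for small $r$. Hence $a\ge1$. Put $\beta=1-1/a$, and put $\beta=1$ if $\gamma$ vanishes near $0$. Thus $1-\beta$ is the Hölder exponent of the estimate when large jumps are ignored.

**Theorem 4.** *Let $\mathcal H$ be an infinite compact subanalytic model of positive distributions. For $T\ge2$ and $1\le q\le T$, put*

$$E_T(q)=\ln T+\min\{(T/\sqrt q)^\beta,\ T/q\}.$$

*If $\beta=1$ or there are no ties, then $R_T(q)\asymp E_T(q)$. Otherwise $0<C<\infty$, and for all $C'<C<C''$,*

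$$\Omega\big(E_T(q)+Te^{-C''q}\big)\le R_T(q)\le O\big(E_T(q)+Te^{-C'q}\big).$$

*The constants do not depend on $q$ or $T$. Moreover $V_T\asymp\ln T$. If $\beta>0$, then $R_T(q)=O(V_T)$ holds exactly when $q=\Omega(T/\ln T)$.*

*Proof.* For $\beta=1$, the upper bound follows from (8) and (12). For $\beta<1$, Lemma 3 and (12) give, for $|S|=t\ge1$,

$$\delta_q(S)=O\big(\min\{q^{-\beta/2}t^{\beta-1},1/q\}+e^{-C'q}\big),$$

without the last term if there are no ties. The sum of $q^{-\beta/2}t^{\beta-1}$ over $t\le T$ is $O((T/\sqrt q)^\beta)$ if $\beta>0$, and $O(\ln T)$ if $\beta=0$. Now apply (8).

For the lower bound we treat the three terms separately. Since $\mathcal H$ contains an arc, some coordinate $p(x)$ takes every value in a nondegenerate interval $I$. Grouping sequences by their number of $x$'s and using Stirling's formula, we get

$$Z_T(0)\ge\sum_{j:\,j/T\in I}\binom Tj\Big(\frac jT\Big)^j\Big(1-\frac jT\Big)^{T-j}=\Omega(\sqrt T)$$

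for large $T$. Also $V_T\ge V_1>0$. So $R_T(q)\ge V_T=\Omega(\ln T)$, and $V_T\asymp\ln T$.

The exponential term is given by Lemma 5.

For the middle term, put $w=\lceil\sqrt q\,\rceil$ and $r=c\min\{1/w,(w/T)^{1-\beta}\}$. If the constant $c$ is small enough, then $wr\le c_1$ and $\gamma(r)\le w/T$. Lemma 6, applied to a pair that attains $\gamma(r)$, then covers all $t\le T$. For $T\ge2c_2w^2$ it gives

$$R_T(q)\ge\frac{c_3Tr}{2w}=\Omega\big(\min\{T/q,(T/\sqrt q)^\beta\}\big).$$

For $T<2c_2w^2$ this minimum is bounded, and the term $\ln T$ absorbs it.

Finally, $(T/\sqrt q)^\beta\ge T^{\beta/2}$ for $q\le T$. So if $\beta>0$, then $E_T(q)=O(\ln T)$ exactly when $T/q=O(\ln T)$. For such $q$ the exponential term is bounded. ∎

### 5.1 Density estimation with exponential families and their unions

Take an exponential family in a minimal representation, with a compact convex set of natural parameters. Its log-likelihood is strongly concave, uniformly in $P$. So the estimate is Lipschitz and the model is of type I.

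A union of finitely many, but at least two, disjoint models of type I is of type II. Indeed, close estimates belong to the same component, so $\gamma(r)/r$ is bounded below near $0$. Ties exist, because otherwise the estimate would map the simplex continuously onto a disconnected set. In particular, every finite model with at least two members is of type II.

### 5.2 Density estimation with a mixture of two products

Let the alphabet be $\{1,2,3\}^2$ and fix $0<b<1/9$. Let $\mathcal H$ consist of the mixtures of two product distributions that have all probabilities at least $b$. We find ties by symmetry, as is familiar for latent class models [4].

Let $u$ be the uniform distribution. For $s>0$, let $P_s$ mix $u$ with the uniform distribution on the diagonal, giving the latter weight $s$. Both $P_s$ and $\mathcal H$ are invariant under simultaneous permutations of the rows and columns. A unique estimate would be invariant too, and the only invariant distribution of rank at most two is $u$.

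However, let $v=(1,-1,0)$. For small $\eta>0$, the table $u+\eta vv^\top$ is the equal mixture of the two products $(\frac13\mathbf 1\pm\sqrt\eta\,v)^{\otimes2}$, so it lies in $\mathcal H$. Its log-likelihood under $P_s$ has derivative $6s>0$ at $\eta=0$. So $u$ is not an estimate, and $P_s$ has a tie.

By Lemma 1 this tie lies within $O(s)$ of $u$. Hence $\gamma$ has arbitrarily small zeros, which forces $\beta=1$. Therefore

$$R_T(q)\asymp\ln T+T/q.$$

### 5.3 Density estimation with a curved family

Exponents strictly between $0$ and $1$ also occur. Let

$$p_s=\big(\tfrac12-2s^4,\ \tfrac14+s+s^4,\ \tfrac14-s+s^4\big),\qquad|s|\le\tfrac1{10}.$$

Each $\ln p_s(x)$ has second derivative at most $-48s^2$. So for every $P$, the derivative of the log-likelihood decreases by at least $4(s'-s)^3$ between $s$ and $s'>s$. Replacing $P$ by $P'$ changes this derivative by $O(|P-P'|)$. Hence there are no ties, and $\gamma(r)=\Omega(r^3)$.

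The estimate at $(1,0,0)$ is $s=0$, and the estimate at $(1-\eta,\eta,0)$ has $s\asymp\eta^{1/3}$. Thus $\gamma(r)\asymp r^3$ and $\beta=2/3$. Therefore

$$R_T(q)\asymp\ln T+\min\{T^{2/3}q^{-1/3},\ T/q\}.$$

## References

1. P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. In *Proc. COLT*, pages 639–661, 2013.
2. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
3. L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15:189–193, 1986.
4. S. E. Fienberg, P. Hersh, A. Rinaldo, and Y. Zhou. Maximum likelihood estimation in latent class models for contingency table data. In *Algebraic and Geometric Methods in Statistics*. Cambridge University Press, 2010.
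5. J. Forster. On relative loss bounds in generalized linear regression. In *Proc. Fundamentals of Computation Theory*, pages 269–280, 1999.
6. J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.
7. F. Hedayati and P. Bartlett. Exchangeability characterizes optimality of sequential normalized maximum likelihood and Bayesian prediction with Jeffreys prior. In *Proc. AISTATS*, 2012.
8. W. Kotłowski and P. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *Proc. COLT*, 2011.
9. W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44:1974–1980, 1998.
10. H. Luo and R. E. Schapire. Towards minimax online learning with unknown time horizon. In *Proc. ICML*, 2014.
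11. J. Rissanen and T. Roos. Conditional NML universal models. In *Proc. Information Theory and Applications Workshop*, 2007.
12. Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.
13. E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. In *Proc. Algorithmic Learning Theory*, 2000.
14. E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. In *Proc. COLT*, 2000.
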